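# Dynamic Multi-Vehicle Routing with Priority Classes and Teams That Disband

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper treats dynamic vehicle routing when demands belong to priority classes and each demand needs a team of identical vehicles. Team members begin service together and are released one at a time, at random times. The cost is a weighted sum of the mean waits of the classes. We find the order of the optimal cost in two heavy-load regimes.

In the first, the number $n$ of vehicles grows and the load factor satisfies $n^{-1}\ll 1-\varrho\ll n^{-1/3}$. Assuming bounded release rates and bounded mean residual service times, we prove a lower bound for all causal policies that is proportional to $(1-\varrho)^{-3}$, in place of the usual $(1-\varrho)^{-2}$. It is explicit in the weights, the arrival rates and the class-dependent spatial densities. A convoy policy attains it within a factor that depends only on one regularity parameter of the team sizes and service times, and not on the number of classes.

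In the second, a fixed fleet approaches its exact capacity. For teams of two, exponential service, uniform demands, and a fleet of at least three vehicles and at least as many vehicles as classes, we determine the optimal cost up to absolute constants. The resulting formula does not decrease with $n$.

## 1 Introduction

A fleet of $n$ identical vehicles operates in a planar region $\mathcal E$, where demands of $m$ classes appear at random times and places. A demand of class $\alpha$ cannot be started until $r_\alpha\ge2$ vehicles have assembled at its location. They then leave one by one, each when its own part of the work is done. Writing $W_\alpha$ for the mean wait of class $\alpha$, we seek to minimize
$$c_1W_1+\dots+c_mW_m,$$
where the weights $c_\alpha$ express priorities. Emergency calls that require several units are a standard example.

Without travel, this is the queue introduced by Green [3]. Its priority versions were developed for police dispatch in [4, 5]. In the related multiserver-job model, all servers of a job are released together [6].

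With travel and one vehicle per demand, the single-class problem is the dynamic traveling repairperson problem of Bertsimas and van Ryzin [7, 8]. For a fixed fleet with speed $v$, arrival rate $\lambda$ and demand density $\varphi$, its optimal wait has order
$$\frac{\lambda\,(\int\varphi^{2/3})^3}{n^2v^2(1-\varrho)^2}\tag{1}$$
as the load factor $\varrho$ tends to one. Cachon, Cetin and Yu [9] recently determined how service at a distance lowers the exponent. Pavone, Smith, Bullo and Frazzoli [1, 2] studied priority classes and gave a policy within a factor $2m^2$ of optimal. Smith and Bullo [10] studied heterogeneous teams that share one service time, under the restriction that all tasks have equal mean delay. The paper [1] closes by asking for sharper lower bounds, for priorities combined with teams, and for class-dependent densities.

We address these three questions together for teams that disband as in Green's model. Our first result concerns large fleets with $n^{-1}\ll1-\varrho\ll n^{-1/3}$. Under assumptions (A1)–(A3) below, the optimal cost has order
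$$\frac{r^3s\,\Gamma^4}{n^3v^2(1-\varrho)^3},$$
where $r$ and $s$ are the scales of the team sizes and service times, and $\Gamma$ is the explicit functional (2). For one class, $\Gamma^4=\lambda^2(\int\varphi^{3/4})^4$. The lower bound has an absolute constant. The constant in the upper bound depends only on the parameter $\kappa$ in (A1)–(A3). Neither depends on the number of classes, their weights, their rates or their densities. The main new tool is a deterministic inequality showing that a unit of travel can move concentrations of vehicles on essentially one length scale only.

Our second result concerns a fixed fleet with $n\ge\max\{3,m\}$, teams of two, exponential service and uniform demands. At relative distance $\eta\to0$ from capacity, the optimal cost is within absolute constants of
$$\frac{|\mathcal E|}{v^2s\,\eta^2}\Big(\sum_\alpha\sqrt{c_\alpha p_\alpha}\Big)^2,$$
where $p_\alpha$ is the share of class $\alpha$ in the arrivals. For one class, this exceeds (1), taken at the same distance from capacity, by a factor of order $n$.

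Section 2 gives two elementary estimates and the model. Section 3 proves the large-fleet lower bound, and Section 4 matches it with the Convoy policy. Section 5 treats fixed fleets.

## 2 Background and Problem Statement

### 2.1 Two Elementary Estimates

Let points arrive in a square $Q$ as a Poisson process of rate $\mu$ per unit area and time. Fix a horizon $t$, a duration $w$, and a length $\delta$ no larger than the side of $Q$. Cut $Q$ into equal square cells with side in $[\delta/2,\delta]$. A *window* is an interval $[jw,(j+1)w)$ with integer $j\ge0$ and $(j+2)w\le t$. A *box* is a cell times a window, and its area is the area of the cell.

**Lemma 2.1 (Selected boxes).** *Consider any random set of boxes, possibly chosen after seeing the points, with total area $\mathcal A$. The expected number of points in it is at most $2\mu w\,\mathbb E\mathcal A+|Q|t/(w\delta^2)$.*

*Proof.* A box count $N$ with mean $\nu$ satisfies $N\le2\nu+(N-\nu)^2/(4\nu)$. Sum the first term over the selected boxes. Sum the second, which has mean $1/4$, over all boxes. There are at most $4|Q|t/(w\delta^2)$ of them. ∎

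The second estimate is a variant of Kingman's bound [11].

**Lemma 2.2 (Drift).** *Let $Y_1=0$ and $0\le Y_{j+1}\le\max\{Y_j+\xi_j,Z_j\}$. Suppose that $\xi_j$ is independent of $Y_j$, that $\mathbb E\xi_j\le-\Delta<0$, and that $\operatorname{Var}\xi_j+\mathbb EZ_j^2\le\sigma^2$. Then $J^{-1}\sum_{j\le J}\mathbb EY_j\le(\Delta^2+\sigma^2)/(2\Delta)$ for all $J$.*

*Proof.* Increase $\xi_j$ by a constant so that its mean is $-\Delta$. From $Y_{j+1}^2\le(Y_j+\xi_j)^2+Z_j^2$ we get $\mathbb EY_{j+1}^2\le\mathbb EY_j^2-2\Delta\,\mathbb EY_j+\Delta^2+\sigma^2$. Sum over $j$. ∎

### 2.2 Problem Statement

Let $\mathcal E$ be a square, and let the vehicles have maximum speed $v$. The classes arrive as independent Poisson processes with rates $\lambda_\alpha=p_\alpha\Lambda>0$, where $\sum p_\alpha=1$. Locations of $\alpha$-demands are independent, with a Riemann integrable density $\varphi_\alpha$.

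An $\alpha$-demand can start when $r_\alpha$ free vehicles are at its location. Each of them is then *busy*, and stays there until its own on-site time has elapsed. At that moment it is *released* and becomes *free*. A traveling vehicle counts as free.

The vector of on-site times of a demand has a class-dependent law and is independent of everything else. It is revealed only through the releases. We assume that there are $r\ge2$, $s>0$ and $\kappa\ge1$ with the following properties.

- **(A1)** $r\le r_\alpha\le\kappa r$ for every class.
- **(A2)** The on-site times of a demand are almost surely distinct. Given the releases observed so far, each remaining member is released at rate at most $1/s$.
- **(A3)** Given the releases observed so far, each remaining member has mean residual time at most $\kappa s$.

Equal team sizes with independent exponential times of mean $s$ give $\kappa=1$. A common exponential phase followed by independent exponential tails, however short, gives a finite $\kappa$. Assumption (A2) excludes teams that leave together, and it implies that almost surely no two releases anywhere coincide.

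Let $b_\alpha\in[rs,\kappa^2rs]$ be the mean total on-site time of an $\alpha$-demand. The *load factor* and the number of *spare vehicles* are
$$\varrho=\frac1n\sum_\alpha\lambda_\alpha b_\alpha,\qquad B=n(1-\varrho).$$
Take weights $c_\alpha>0$ with sum one, and put $h_\alpha=c_\alpha/\lambda_\alpha$. As in [1], label the classes so that $h_1\ge\dots\ge h_m$. Let $N_\alpha(u)$ count the $\alpha$-demands that have arrived but not started at time $u$. The system starts empty, with all vehicles free at positions chosen by the policy.

> **Problem Statement.** Find the infimum $W^*$, over all causal and possibly randomized policies $P$, of
> $$W(P)=\limsup_{t\to\infty}\frac1t\int_0^t\sum_\alpha h_\alpha\,\mathbb EN_\alpha(u)\,du.$$

In steady state, Little's law gives $W(P)=\sum c_\alpha W_\alpha$. Measuring delay up to completion, as in [1], only adds a constant that does not depend on the policy. We call $P$ *stable* if $W(P)<\infty$.

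Put $L_\alpha=\sum_{\beta\le\alpha}\lambda_\beta\varphi_\beta$, with $L_0=0$, and define
$$\Gamma=\sum_{\alpha=1}^m h_\alpha^{1/4}\int_{\mathcal E}\big(L_\alpha^{3/4}-L_{\alpha-1}^{3/4}\big)\,dx,\qquad \Psi=\frac{r^3s\,\Gamma^4}{v^2B^3}.\tag{2}$$
In Sections 3 and 4, $n$ and $\Lambda$ tend to infinity and all other data stay fixed. There, *heavy load* means that $B\to\infty$ and $B=o(n^{2/3})$. In that case $\Psi$ has order $n^2/B^3$ and tends to infinity. How large $n$ must be may depend on all the fixed data.

In the proofs and in Algorithm 1 we choose units with $v=s=1$.

For a stable policy there is a sequence of horizons $t\to\infty$ along which all $\mathbb EN_\alpha(t)$ stay bounded. In the lower bounds we take $t$ from such a sequence and omit terms that are $o(t)$. Let $I(u)$ be the number of free vehicles, and let $\mathcal I=\int_0^tI(u)\,du$. Whether a demand has started by time $t$ is independent of its own on-site times. The started demands therefore bring expected work $n\varrho t+o(t)$. By (A3), the expected unfinished part is at most $\kappa n$. Hence
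$$\mathbb E\mathcal I=Bt+o(t).\tag{3}$$

## 3 Lower Bound in Heavy Load

**Theorem 3.1 (Cubic lower bound).** *There is an absolute constant $c>0$ such that the following holds under (A1)–(A3). If $0<B=o(n^{2/3})$, then for all large $n$ every policy satisfies $W(P)\ge c\,\Psi$.*

The intuition is as follows. A vehicle can spend only about $\delta=1-\varrho$ between two demands. It therefore needs a partner released within time $\delta$ and distance $\delta$, which is unlikely unless about $1/\delta$ vehicles are working that close. Keeping them occupied takes a backlog of density $\delta^{-3}$.

For the proof, let $X_i(u)$ be the position of vehicle $i$. A *scale* is a number $\delta=2^k$ with $k\in\mathbb Z$. Define the *crowding* at scale $\delta$ by
$$z_\delta(y,u)=\frac\delta r\sum_{i=1}^n e^{-|y-X_i(u)|/\delta}.$$
Directly from the definition,
$$z_\delta(y',u')\le e^{(|y-y'|+|u-u'|)/\delta}z_\delta(y,u),\qquad z_{2\delta}\ge2z_\delta.\tag{4}$$
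Suppose that some demands $a$ are given scales $\delta_a$ from a finite set. If $a$ starts at place $y_a$ and time $t_a\le t$, call it *isolated* when $z_{\delta_a}(y_a,t_a)\le1$, and *crowded* otherwise.

**Lemma 3.2 (Isolated starts cost free time).** *With $C_1=2+32e^4$,*
$$\mathbb E\sum_{a\text{ isolated}}r\delta_a\le C_1\,\mathbb E\mathcal I+o(t).$$

*Proof.* Discard the at most $n$ demands that use a vehicle for the first time. The *gap* of a member of the team of $a$ is the interval from its previous release to $t_a$. The gaps of any one vehicle are disjoint. So the demands for which at least half of the gaps are longer than $\delta_a$ contribute at most $2\mathcal I$.

Consider any other isolated demand, and write $\delta=\delta_a$. Some number $k>r_\alpha/2$ of its members were released in $[t_a-\delta,t_a]$, at distinct times. Since $k\ge2$, they form at least $k^2/4\ge r^2/16$ pairs $(i,j)$ in which $i$ was released before $j$.

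Let $u$ be the release time of $j$ in such a pair. At that time both vehicles are within $\delta$ of $y_a$. By (4),
$$i\text{ is free just before }u,\qquad |X_i(u)-X_j(u)|\le2\delta,\qquad z_\delta(X_i(u),u)\le e^2.\tag{5}$$
Let $R_\delta$ count all triples $(i,j,u)$ such that $j$ is released at $u\le t$ and (5) holds. Different demands give different triples, because $a$ is the next demand of $j$ after $u$. The demands under consideration thus contribute at most $\sum_\delta16\delta R_\delta/r$.

The conditions (5) are predictable, and each vehicle is released at rate at most one. At most $e^2(r/\delta)z_\delta(X_i,u)$ vehicles lie within $2\delta$ of $X_i$. Therefore
$$\sum_\delta\frac{16\delta}r\,\mathbb ER_\delta\le16e^2\,\mathbb E\int_0^t\sum_{i\text{ free}}\sum_\delta z_\delta(X_i,u)\,\mathbf 1\{z_\delta(X_i,u)\le e^2\}\,du.$$
Since $z_{2\delta}\ge2z_\delta$, the innermost sum is at most $2e^2$. ∎

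We next bound the rate at which crowded places can move. Put $F(z)=\min\{z,1\}^2$ and
$$S_\delta(Q)=\int_Q\int_0^t\big|\partial_uF(z_\delta(y,u))\big|\,du\,dy.$$

**Lemma 3.3 (Sweeping inequality).** *With $C_2=112\pi$, every sample path satisfies*
$$\sum_\delta\frac r{\delta^2}\,S_\delta(\mathbb R^2)\le C_2\,\mathcal I.$$

*Proof.* Let $\omega(z)=\min\{z,1/z\}^{1/2}$, so that $|F'|\le2\omega$. By (4),
$$\omega(z_\delta(y,u))\le e^{|y-X_i|/(2\delta)}\,\omega(z_\delta(X_i,u))$$
for every $i$. Also $|\partial_uz_\delta|\le r^{-1}\sum_i|\dot X_i|e^{-|y-X_i|/\delta}$. Hence, almost everywhere,
$$|\partial_uF(z_\delta(y,u))|\le\frac2r\sum_i|\dot X_i|\,e^{-|y-X_i|/(2\delta)}\,\omega(z_\delta(X_i,u)).$$
The exponential integrates to $8\pi\delta^2$ over the plane, so
$$\frac r{\delta^2}S_\delta(\mathbb R^2)\le16\pi\int_0^t\sum_i|\dot X_i|\,\omega(z_\delta(X_i,u))\,du.$$
Because $z_{2\delta}\ge2z_\delta$, we have $\sum_\delta\omega(z_\delta)\le2/(1-2^{-1/2})<7$. Only free vehicles move, so the total distance traveled is at most $\mathcal I$. ∎

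*Proof of Theorem 3.1.* We may assume that $P$ is stable.

*Step 1: assigning scales.* Cut $\mathcal E$ into equal squares $Q$, called *districts*. Choose them so small that replacing each $\varphi_\alpha$ by its infimum on each district lowers $\Gamma$ by at most half. This choice does not depend on $n$. In district $Q$, put $\mu_\alpha=\lambda_\alpha\inf_Q\varphi_\alpha$. By independent thinning, mark a Poisson stream of $\alpha$-demands with constant density $\mu_\alpha$.

Let $C_3=C_1+68C_2$ and $\theta=(r\Gamma/(8C_3B))^4$. If $\mu_\alpha>0$, give the marked $\alpha$-demands in $Q$ the largest scale $\delta$ such that
$$\theta\delta^4(\mu_1+\dots+\mu_\alpha)\le h_\alpha.\tag{6}$$
A *group* consists of the marked demands with a given district $Q$ and a given scale $\delta$. Write $\mu$ for its density, and set $w=1/(\mu\delta^3)$. Applying (6) to the last class of the group shows that
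$$h_\alpha w\ge\theta\delta\quad\text{for every class }\alpha\text{ in the group}.\tag{7}$$
For $0\le x'<x$ we have $(x-x')x^{-1/4}\ge x^{3/4}-x'^{3/4}$. Together with the maximality of $\delta$ in (6), this gives
$$\Sigma:=\sum_{\text{groups}}\delta\mu|Q|\ge\frac{\Gamma}{4\theta^{1/4}}=\frac{2C_3B}r.\tag{8}$$
Every assigned scale has order $B/n$. Thus $\delta\to0$ and $n\delta^3\to0$.

*Step 2: counting prompt demands.* Form the boxes of Section 2.1 for each group. Call a demand of the group that arrives in one of these boxes *prompt* if it starts within time $w$, and *late* otherwise. Select each box that contains a prompt crowded demand $a$.

By (4), $F(z_\delta(y,t_a))\ge e^{-2\sqrt2}>1/17$ for all $y$ in the cell of a selected box. If its window begins at $t_0$, then for all such $y$,
$$\frac1{17}\le F(z_\delta(y,t_0))+\int_{t_0}^{t_0+2w}|\partial_uF(z_\delta(y,u))|\,du.$$
Moreover, $\int F(z_\delta)\,dy\le\int z_\delta\,dy=2\pi n\delta^3/r$. Integrating over the selected cells and summing over windows, we find that the selected area satisfies
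$$\mathcal A\le17\Big(\frac tw\cdot\frac{2\pi n\delta^3}r+2S_\delta(Q)\Big).$$
By Lemma 2.1, the expected number of prompt crowded demands in the group is at most
$$\frac{68}{\delta^3}\,\mathbb ES_\delta(Q)+\mu|Q|t\Big(\frac{68\pi n\delta^3}{r|Q|}+\delta\Big).$$
The last bracket tends to zero as $n\to\infty$, uniformly in the policy.

Multiply by $\delta$ and sum over groups. Each pair $(Q,\delta)$ occurs at most once, so Lemma 3.3 applies. Lemma 3.2 accounts for the isolated demands. Using (3) and (8),
$$\mathbb E\sum_{a\text{ prompt}}\delta_a\le\Big(\frac{C_3B}r+o(1)\Sigma\Big)t\le\Big(\frac12+o(1)\Big)\Sigma t.$$

*Step 3: the cost of late demands.* The expected sum of $\delta_a$ over prompt and late demands is $\Sigma t+o(t)$. For large $n$, the late demands therefore account for at least $\Sigma t/3$. By (7), each late demand adds at least $\theta\delta_a$ to $\int_0^t\sum h_\alpha N_\alpha\,du$. Hence
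$$W(P)\ge\frac{\theta\Sigma}3\ge\frac2{3\cdot8^4C_3^3}\cdot\frac{r^3\Gamma^4}{B^3}.\qquad∎$$

**Remark 3.4 (Small subfleets are unstable).** Suppose that teams are formed only within fixed subfleets of at most $g$ vehicles. Count the pairs consisting of a release and an already free vehicle of the same subfleet. Their expected number is at most $g\,\mathbb E\mathcal I$. Apart from at most $n$ initial demands, each started $\alpha$-demand supplies $r_\alpha(r_\alpha-1)/2$ such pairs. Since $b_\alpha\le\kappa r_\alpha$, stability requires
$$1-\varrho\ge\frac{(r-1)\varrho}{2\kappa g}.$$
Thus one team per region, the analogue of the partition in [1], is unstable in heavy load. Taking $g=n$ shows that no policy is stable when $B<(r-1)\varrho/(2\kappa)$.

## 4 Convoy Policy

We now match Theorem 3.1. Following [1, 2], we serve different priority levels separately and merge similar ones. Each level is divided into territories, and each territory is swept by a convoy that needs only order $r$ spare vehicles, however large the convoy is.

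Algorithm 1 describes one convoy. Gated sweeps of a fixed route are a familiar device for a single vehicle [9, 12].

> **Algorithm 1: One convoy**
>
> **Assumes:** A square territory of side $\ell$. A Poisson stream of demands with rate at most $\nu$, where $\nu\ge2$, bringing mean on-site work $\bar g$ per unit time. A convoy of $g=\lceil\bar g+10\kappa^2r\rceil$ vehicles.
>
> 1. Let $k$ be the least even integer with $k\ge\ell\nu$, and let $T=k^2$. Cut the territory into $k^2$ equal cells. Join their centers, called *hubs*, by a closed route of length $k\ell$. Number its laps $1,2,\dots$, and place all vehicles at the beginning of lap 1.
> 2. At time $jT$, open lap $j$. Attach each demand that arrived in $((j-1)T,jT]$ to the hub of its cell on that lap. Append these demands to a list, in route order.
> 3. The *front* is the hub and lap of the first listed demand. If the list is empty, it is the end of the last opened lap. Vehicles on the route drive forward to the front and wait there.
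> 4. As soon as enough vehicles are at the front for the first listed demand, remove it from the list. Its team drives to it and starts service.
> 5. A released vehicle returns to its hub and rejoins the route. Any vehicle, busy or free, that falls more than one lap behind the front has its lap number increased by one.

### 4.1 Stability Analysis of a Convoy

Below, $C_\kappa$ denotes constants that depend only on $\kappa$. The next theorem is proved in the Appendix.

**Theorem 4.1 (Queue length).** *Under (A1)–(A3) and Algorithm 1, the long-run average of the expected number of waiting demands is at most $C_\kappa\,\nu(1+\nu^2\ell^2)$.*

### 4.2 Delay of the Convoy Policy in Heavy Load

Choose districts so small that replacing each $\varphi_\alpha$ by its supremum on each district at most doubles $\Gamma$ and each $\int\varphi_\alpha$. Put $H_j=16^{-j}h_1$, and let *level* $j$ consist of the classes with $H_{j+1}<h_\alpha\le H_j$. For each level $j$ and district $Q$, define
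$$\mu=\sum_{\alpha\text{ in level }j}\lambda_\alpha\sup_Q\varphi_\alpha,\qquad \gamma=H_j^{1/4}\mu^{3/4}|Q|.$$
If $\mu>0$, let $K$ be the largest perfect square not exceeding $B\gamma/(100\kappa^2r\Gamma)$.

The *Convoy policy* cuts $Q$ into $K$ equal square territories. In each of them it serves the demands of level $j$ by Algorithm 1, with $\nu=\mu|Q|/K$.

**Theorem 4.2 (Convoy policy performance).** *Assume (A1)–(A3). If $B\to\infty$ and $B=o(n)$, then for all large $n$ the Convoy policy uses at most $n$ vehicles and costs at most $C_\kappa(s+\Psi)$. Consequently, in heavy load and for all large $n$,*
$$c\,\Psi\le W^*\le W(\mathrm{Convoy})\le C_\kappa\Psi.$$

*Proof.* Summation by parts in (2) gives
$$\Gamma=\int_{\mathcal E}\int_0^\infty\Big(\sum_{\alpha:\,h_\alpha^{1/4}>u}\lambda_\alpha\varphi_\alpha(x)\Big)^{3/4}du\,dx.$$
The intervals $(H_j^{1/4}/4,\,H_j^{1/4}/2]$ are disjoint. For $u$ in the $j$th interval, the sum includes all of level $j$. Applying the formula to the suprema of the densities, we get $\sum_{j,Q}\gamma\le8\Gamma$.

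A convoy has at most $\bar g+11\kappa^2r$ vehicles. The total is therefore at most
$$n\varrho+11\kappa^2r\sum_{j,Q}K\le n\varrho+B=n.$$
The ratios $\gamma/\Gamma$ do not depend on $n$. Since $B\to\infty$, we eventually have $K\ge B\gamma/(200\kappa^2r\Gamma)$. Since $B=o(n)$, we eventually have $\nu\ge2$. Theorem 4.1, with $\ell^2=|Q|/K$, now yields
$$W(\mathrm{Convoy})\le C_\kappa\sum_{j,Q}\Big(H_j\mu|Q|+\frac{\gamma^4}{K^3}\Big).$$
The first terms sum to at most $32\sum h_\alpha\lambda_\alpha=32$. The second terms sum to at most $C_\kappa(r\Gamma/B)^3\sum\gamma\le C_\kappa\Psi$. In heavy load $\Psi\to\infty$, and Theorem 3.1 supplies the lower bound. ∎

**Remark 4.3 (Many classes).** Take uniform densities, $\lambda_\alpha\propto2^\alpha$ and $c_\alpha\propto4^{-\alpha}$. All terms of $\Gamma$ then have the same order, and $\Gamma^4$ has order $m^4c_1\lambda_1^2|\mathcal E|$. Adding lower bounds for the individual classes would give only $m$ in place of $m^4$. The sums over scales in Lemmas 3.2 and 3.3 recover the difference.

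**Remark 4.4 (Fleet size).** By Theorems 3.1 and 4.2, order $\Lambda^{2/3}$ spare vehicles are necessary and sufficient to keep the optimal wait bounded as $\Lambda\to\infty$. A two-thirds exponent also arises, from pickup distances, in ride-hailing [13].

## 5 A Fixed Fleet Near Capacity

The heavy-load limit of [1] keeps $n$ fixed. By Remark 3.4, a fixed fleet of disbanding teams saturates before $\varrho$ reaches one. We now study the approach to this true capacity, which coincides with the capacity of Green's queue without travel [3].

**Theorem 5.1 (Fixed fleet).** *Suppose that every demand needs two vehicles, all on-site times are independent exponentials with mean $s$, and all densities are uniform. Fix $n\ge\max\{3,m\}$ and all other data except $\Lambda$. Put*
$$\Lambda_c=\frac{n(n-1)}{(2n-1)s},\qquad \eta=1-\frac\Lambda{\Lambda_c},\qquad G=\sum_\alpha\sqrt{c_\alpha p_\alpha}.$$
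*No policy is stable if $\eta<0$. There are absolute constants $c,C>0$ such that, for all sufficiently small $\eta>0$,*
$$c\,\frac{|\mathcal E|G^2}{v^2s\,\eta^2}\le W^*\le C\,\frac{|\mathcal E|G^2}{v^2s\,\eta^2}.$$

In this section, constants in $O(\cdot)$ may depend on the fixed data, including $n$, but not on the policy. Put $q_\alpha=\sqrt{c_\alpha p_\alpha}/G$. Then $\sum q_\alpha=1$ and $c_\alpha p_\alpha/q_\alpha=G^2q_\alpha$.

Both bounds use one identity. Let $\iota=I\bmod2$ and $f(I)=\lfloor I/2\rfloor/\Lambda_c+\iota/n$, so that $0\le f\le2$. Since $1/\Lambda_c=1/n+1/(n-1)$, a release raises $f$ by $1/(n-\iota)$. A start lowers $f$ by $1/\Lambda_c$, and releases occur at rate $n-I$. If $A(t)$ counts the starts, it follows that
$$\frac{A(t)}{\Lambda_c}+f(I(t))-f(I(0))=t-\int_0^t\frac{2\lfloor I/2\rfloor}{n-\iota}\,du+M(t).\tag{9}$$
Here $M$ is a martingale whose quadratic variation is at most the number of releases.

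### 5.1 The Lower Bound

For a stable policy, $\mathbb EA(t)=\Lambda t+o(t)$. The integral in (9) then has mean $\eta t+o(t)$, which forces $\eta\ge0$. Now let $\eta>0$ be small, so that $\Lambda\ge n/4$. For large $t$, the time $\mathcal T$ spent with $I\ge2$ satisfies
$$\mathbb E\mathcal T\le n\eta t.\tag{10}$$
Set
$$\delta_\alpha=10^6\,\frac{\eta q_\alpha}{p_\alpha},\qquad w_\alpha=\frac{|\mathcal E|}{10^4\,\eta\,\delta_\alpha},\qquad d(x,y)=\min\{|x-y|,\max_\alpha\delta_\alpha\}.$$
The function $d$ is a metric bounded by $O(\eta)$. The *site* $x_k$ of vehicle $k$ is the location of the last demand it started, or its initial position if there is none.

*Step 1: the fleet stays together.* A *round* begins whenever $I$ hits zero. Let $i$ and $j$ be the next two vehicles released, and let $\zeta$ be the position of $i$ when $j$ is released. If they start a demand by time $t$ and before any further release, call the round and the demand *regular*.

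Let $R$ count the releases in $[0,t]$ that occur while $I\ge2$. Then $\mathbb ER\le n\,\mathbb E\mathcal T=O(\eta t)$. Only these releases raise $(I-2)^+$, so at most $R+n$ starts occur from states with $I\ge3$. Every other irregular start takes $I$ to zero, and so ends an irregular round or the initial period. At most $R+1$ rounds begun by time $t$ are irregular. Irregular rounds and demands therefore contribute $O(\eta^2t)$ to each expected sum of $d$-distances below.

In a regular round with demand at $y$, the time from the release of $j$ to the start is at least $\max\{|y-\zeta|,|y-x_j|\}$. These times add up to at most $\mathcal T$. Summing over rounds begun by time $t$, with sites taken at the beginning of the round, we obtain from (10)
$$\mathbb E\sum d(\zeta,x_j)\le3n\eta t.$$
In each round choose a third vehicle $k\notin\{i,j\}$ uniformly at random. By memorylessness, $(i,j,k)$ is a uniform ordered triple given the past. Given also $(i,\zeta)$, the indices $j$ and $k$ are exchangeable. Hence
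$$\mathbb E\sum d(\zeta,x_k)\le3n\eta t,\qquad \mathbb E\sum d(x_i,x_j)=\mathbb E\sum d(x_j,x_k)\le6n\eta t.$$

In a regular round, the two sites jump by a total of at most $d(x_i,x_j)+2d(x_j,y)$. Also $d(y,x_k)\le d(y,\zeta)+d(\zeta,x_k)$.

Now tag one vehicle uniformly at random, independently of everything else. Write $x_*(u)$ for its site just after time $u$, and $\mathcal L$ for the total $d$-length of the jumps of this site in $[0,t]$. The preceding bounds give
$$\mathbb E\mathcal L\le9\eta t,\qquad \mathbb E\sum_{a:\,t_a\le t}d(y_a,x_*(t_a))\le5n\eta t.\tag{11}$$

*Step 2: most demands wait.* By the *fraction* of $\alpha$-demands with a property we mean their expected number divided by $\lambda_\alpha t$. Call a started $\alpha$-demand *far* if $|y_a-x_*(t_a)|\ge\delta_\alpha$. By (11), the fractions of far demands, averaged with weights $q_\alpha$, are at most $5n/(10^6\Lambda)\le2\cdot10^{-5}$.

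Fix a class and form the boxes of Section 2.1 with $Q=\mathcal E$, $\delta=\delta_\alpha$ and $w=w_\alpha$. Select each box containing an $\alpha$-demand that starts within time $w$ and is not far.

A sequence of sites of $d$-length $l$ can be covered by at most $1+l/\delta$ discs of radius $\delta$. To do so, center a new disc at the current site whenever the sequence leaves the previous disc. Apply this to the tagged vehicle over the time $2w$ following the beginning of each window. The selected cells of that window lie in the concentric discs of radius $4\delta$. Thus
$$\mathcal A\le16\pi(\delta^2t/w+2\delta\mathcal L).$$
By Lemma 2.1 and (11), the fraction of $\alpha$-demands in selected boxes is at most
$$\frac{32\pi\delta^2}{|\mathcal E|}+\frac{576\pi}{10^4}+\frac1{100\Lambda q_\alpha}.$$
Averaged with weights $q_\alpha$, this is at most $O(\eta^2)+0.19+0.04$, because $m\le n\le4\Lambda$.

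The weighted fraction of demands that spend more than $w_\alpha$ waiting in $[0,t]$ is therefore at least $1/2$. Since $c_\alpha w_\alpha=10^{-10}q_\alpha|\mathcal E|G^2/\eta^2$, the lower bound follows. ∎

### 5.2 A Matching Policy

The whole fleet moves as one convoy, and demands of higher priority are allowed longer detours.

Let $\ell$ be the side of $\mathcal E$. For class $\alpha$, cut $\mathcal E$ into $2^{k_\alpha}$ horizontal strips of height $\epsilon_\alpha=\ell2^{-k_\alpha}$, where
$$\frac{\eta q_\alpha}{64p_\alpha}<\epsilon_\alpha\le\frac{\eta q_\alpha}{32p_\alpha}.$$
Pass number $i=0,1,\dots$ crosses $\mathcal E$ horizontally at height $\ell\phi(i)$. Here $\phi$ is the van der Corput sequence, obtained by reflecting the binary digits of $i$ about the binary point. Each strip of class $\alpha$ contains exactly every $2^{k_\alpha}$th pass.

Let $J$ be a power of two of order $\eta^{-1/2}$, so that $J\le2^{k_\alpha}$ for small $\eta$. Put $T=24J\ell/\eta$. At each time $T,2T,\dots$, take the next $J$ passes. Form a batch from all demands, not yet in a batch, that lie in a strip of their own class containing one of these passes.

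Different batches are independent. The number of $\alpha$-demands in a batch is Poisson with mean at most $\lambda_\alpha T$. An $\alpha$-demand joins a batch within time
$$\frac{2^{k_\alpha}T}J=\frac{24\ell^2}{\eta\epsilon_\alpha}\le\frac{1536\,\ell^2p_\alpha}{q_\alpha\eta^2}.$$
This part of the wait costs at most $1536\,|\mathcal E|G^2/\eta^2$. It remains to show that the rest is of smaller order.

Serve the batches in order, beginning and ending each with all vehicles free at one fixed corner. Link the $J$ passes into a path of length at most $2J\ell$ from that corner, and list the demands along it. Whenever two free vehicles are unassigned, send them straight to the next listed demand.

Let the batch have $N$ demands, and let $\tau$ be the time from its beginning to the last assignment. Before $\tau$, the quantity $\lfloor I/2\rfloor$ is the number of pairs under way, and each such pair has a moving member. By the triangle inequality,
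$$\int_0^\tau\lfloor I/2\rfloor\,du\le2nJ\ell+4\sum_a\epsilon_{\alpha(a)},$$
where $\alpha(a)$ is the class of $a$. By (9), the duration of the batch is at most
$$U=\frac N{\Lambda_c}+6J\ell+\frac8{n-1}\sum_a\epsilon_{\alpha(a)}-M(\tau)+R'.$$
Here $R'$ is 2 plus the time needed after $\tau$, so $\mathbb ER'^2=O(1)$. Also $\mathbb EM(\tau)=0$ and $\mathbb EM(\tau)^2\le2\,\mathbb EN$.

Since $\Lambda\le n-1$ and $\sum p_\alpha\epsilon_\alpha\le\eta/32$, we get
$$\mathbb EU\le T-\eta T/2+O(1),\qquad \operatorname{Var}U=O(T).$$
As $\eta T\to\infty$, Lemma 2.2 applies to the waiting times of the batches, with $\xi=U-T$, $Z=0$ and $\Delta=\eta T/4$. A batch waits $O(\eta T+1/\eta)$ on average. Its size is independent of its wait, and $\mathbb E[NU]=O(T^2)$. The remaining cost is therefore $O(T)=O(\eta^{-3/2})$. This completes the proof of Theorem 5.1. ∎

## 6 Conclusions

When teams disband, vehicles must stay close together to find new partners, and this limits the area they can cover. We turned this observation into matching bounds in two heavy-load regimes, with constants that do not depend on the number of priority classes. The constants are large, and we have not tried to optimize them.

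The results concern teams, and they do not change the factor $2m^2$ of [1] for demands that need a single vehicle. Theorem 5.1 is proved only for pairs with exponential service and uniform demands. We have not determined the dependence on the priorities in the transition between the two regimes. Finally, the lower bounds remain valid if team members must have different capabilities, since this only restricts the policy. Our policies need interchangeable vehicles, and finding matching policies for heterogeneous teams is an open problem.

## Appendix

*Proof of Theorem 4.1.* As in [14], we use the bound on mean residual times to control the work that remains when the list is empty.

First, (A3) also bounds second moments. If $X$ is a residual on-site time, then conditionally on the observed history,
$$\mathbb EX^2=2\int_0^\infty\mathbb E(X-u)^+du\le2\kappa\int_0^\infty\mathbb P(X>u)\,du\le2\kappa^2.\tag{12}$$

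A lap has length $k\ell\le T/\nu$, and each demand is within $1/\nu$ of its hub. Let $A_j$ be the work added at time $jT$. It consists of one lap for each vehicle, together with the on-site times and hub round trips of the teams of the newly listed demands. Thus
$$\mathbb EA_j\le\Big(\frac g\nu+\bar g+2\kappa r\Big)T.$$
Since $\bar g\le\kappa^2r\nu$ and $\nu\ge2$, we have $g/\nu\le\kappa^2r+(g-\bar g)/2$ and $g\le C_\kappa r\nu$.

Put $\xi_j=A_j-(g-\kappa r)T$. The random part of $A_j$ is compound Poisson. Using $g-\bar g\ge10\kappa^2r$ and (12), we obtain
$$\mathbb E\xi_j\le-rT,\qquad \operatorname{Var}\xi_j\le C_\kappa r^2\nu T.$$

Let $V_j$ be the unfinished work just before time $jT$. It is independent of $\xi_j$, and skipping a lap can only reduce it. There are two cases for the period $[jT,(j+1)T)$.

If the list is never empty during the period, then fewer than $\kappa r$ vehicles wait at the front at any time. Every other vehicle reduces the work at unit rate. Hence $V_{j+1}\le V_j+\xi_j$.

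Otherwise, the list is empty at the end of the period. Each vehicle then has at most one lap and one round trip left to drive, which takes at most $T/\nu+2/\nu\le T$. So $V_{j+1}\le gT+R_j$, where $R_j$ is the total residual on-site time of the teams already dispatched.

Given the observed history, the residual times of different teams are independent. Each team has at most $\kappa r$ members. By (A3) and (12), $R_j$ has conditional mean at most $\kappa g$ and conditional variance at most $2\kappa^3rg$. Therefore $Z_j=(R_j-\kappa g)^+$ satisfies $\mathbb EZ_j^2\le2\kappa^3rg$.

In both cases, $Y_j=(V_j-gT-\kappa g)^+$ satisfies $Y_{j+1}\le\max\{Y_j+\xi_j,Z_j\}$. Lemma 2.2 with $\Delta=rT$ shows that the averages of $\mathbb EV_j$ are at most $C_\kappa r\nu T$.

Each listed demand carries conditional mean work at least $r$. So the expected length of the list just before $jT$ averages at most $C_\kappa\nu T$.

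A demand that waits during $[jT,(j+1)T)$ is on that list, or had a team on its way to it at time $jT$, or arrived in $((j-1)T,(j+1)T)$. The last two kinds number at most $g/r+2\nu T$ in expectation. The average number of waiting demands is thus at most $C_\kappa\nu T$. Finally, $T\le(2+\ell\nu)^2$. ∎
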